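# Feature-Learning SDE Limits Without the Shape Constraint: Half Copy and Arbitrary Width Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Large residual networks can keep both local feature learning and random variation of the residual stream through depth. With residual width $N_\flat$, hidden width $N_\sharp$ and depth $L$, Zhou and Bordelon derived such an SDE limit for independent Gaussian weights when $N_\flat/(N_\sharp L)$ tends to a positive constant. We remove this constraint on the shape. We prove a quantitative limit theorem for SGD, Adam and Muon in which hidden units are initialized in correlated groups of arbitrary size, and the ratio may tend to zero or to infinity. For SGD and Adam with smooth activations, suitable scalings give error $N_\flat^{-1/2}+(N_\sharp L)^{-1/2}+L^{-1}$ up to logarithms, uniformly in the ratio. When the ratio vanishes, the theorem identifies the training limit of the Half Copy recipe, and an exact one-step calculation distinguishes it from the independent limit. When the ratio diverges, we obtain a further limit in which hidden features learn although the residual drift disappears.

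## 1 Introduction

### 1.1 Motivation and prior work

Scaling limits help decide how initialization and learning rates should change as neural networks grow. Mean-field and maximal-update scalings retain feature learning at infinite width (Yang & Hu, 2021; Bordelon & Pehlevan, 2022). At large depth and conventional shapes, retaining feature learning inside each block averages away the random variation of the residual stream (Yang et al., 2024).

The relevant quantity is $N_\flat/K$, where $K=N_\sharp L$ counts all hidden units. When this ratio vanishes, independently initialized networks converge to an ODE limit (Chizat, 2025; Chaintron et al., 2026a,b). The error in the hidden states is of order $L^{-1}+N_\flat^{-1/2}+\sqrt{N_\flat/K}$, and Gibson & Reisinger (2026) obtain faster rates for outputs. Zhang & Hayou (2026) prove a joint diffusive limit for trained linear networks with one matrix per block.

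Our starting point is Theoretical Result 1 of Zhou & Bordelon (2026). For independent Gaussian weights and $N_\flat/K\to\alpha<\infty$, it gives continuous-depth training dynamics for SGD, Adam and Muon. The equations are derived by a saddle-point calculation, and at fixed coupling their noise survives only if $\alpha>0$.

To retain the noise at conventional shapes, the same paper introduces *Half Copy*, which correlates neighboring hidden units. Half Copy performs best in their growth experiments. Their theory for it, however, only matches the variance at initialization and leaves the training dynamics unidentified. Initial correlations across layers have also been studied in large-depth limits by Marion et al. (2022) and Benning et al. (2026).

### 1.2 Our perspective and main findings

We count independent *groups* of hidden units. With $P$ groups and residual coupling $\beta$, the noise strength is $\kappa=\beta^2N_\flat/P$. Theoretical Result 1 below gives a limit whenever $\beta$ and $\kappa$ are bounded, with constants independent of the group size and of $N_\flat/K$. It extends the earlier result in three directions.

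- **Vanishing ratio.** Growing groups keep $\kappa$ positive. This gives the training limit of Half Copy. Groups may cross block boundaries, so even $N_\sharp=1$ is allowed for SGD and Adam.
- **Diverging ratio.** Taking $\beta\asymp\sqrt{K/N_\flat}$ gives a nontrivial limit at $\alpha=\infty$.
- **Other weight laws.** The limit depends on the block weights only through their covariance, within a class containing uniform and truncated normal laws.

The proof first replaces empirical learning terms by their limits, as in propagation of chaos (Sznitman, 1991). It then removes one group at a time. Rigorous cavity arguments of this kind appear in Han (2024), Chaintron et al. (2026a) and Dandi et al. (2026). Here a group feeds back on itself at order one, may have unbounded size, and may span many blocks. We never invert a covariance matrix, so no nondegeneracy assumption is needed.

## 2 Joint scaling and limiting dynamics

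Write $N=N_\flat$. Number the hidden units $a=1,\dots,K$ in depth order and set $\tau_a=(a-\frac12)/K$. Unit $a$ has up- and down-weights $U_a,V_a\in\mathbb R^N$, which are the rows of matrices $U,V$. The network is

$$
\mathbf h^0=\frac{W^{\rm in}\mathbf x}{\sqrt{D_{\rm i}}},\qquad
\mathbf h^{\ell+1}=\mathbf h^\ell+\frac{\beta\sqrt N}{K}\sum_{a\text{ in block }\ell}V_a\,\phi\Big(\frac{U_a\cdot\mathbf h^\ell}{\sqrt N}\Big),\qquad
\mathbf f=\frac{W^{\rm out}\mathbf h^L}{\gamma\beta N}. \tag{1}
$$

This is the model of Zhou & Bordelon with $\beta_0=\beta$ and $\gamma_0=\gamma\beta$. We fix $\gamma>0$, finitely many training and probe inputs, the batch sequence, and the number of steps. The loss has a locally Lipschitz gradient. The activation is smooth, and each of its derivatives of positive order is bounded. Examples are GELU, tanh and the identity.

**Initialization.** The four matrices are independent, and $W^{\rm in},W^{\rm out}$ have independent standard Gaussian entries. Split the units into $P=K/c$ consecutive groups of size $c$, where $c$ divides $K$.

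The vectors $(U_{ai})_{a\in g}$ are i.i.d. over groups $g$ and coordinates $i$. They are centered, with covariance a correlation matrix $\Sigma^\uparrow$. Each is a function of a standard Gaussian vector, and each coordinate of this function is $C_*$-Lipschitz. The same holds for $V$, with correlation matrix $\Sigma^\downarrow$.

Independent initialization is the case $c=1$. In Half Copy, the off-diagonal entries of $\Sigma^\uparrow$ equal $1$ and those of $\Sigma^\downarrow$ equal $\rho$.

**Training.** Each block matrix moves by $-\eta N^{-1/2}\mathrm{Opt}$, and each endpoint matrix by $-\eta\beta\,\mathrm{Opt}$. Here $\mathrm{Opt}$ is the SGD, Adam or Muon direction computed from normalized gradients (Appendix A). The fixed constant $\eta\ge0$ may differ among the four matrix types. At fixed $\beta$ these are the scalings of Zhou & Bordelon. We place Adam's stabilizer inside the square root.

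**Passes.** A *pass* is a forward computation for one input and step, or a backward computation for one input, step and output component $q$. Number the passes $k=1,\dots,n$ in order of execution, and write $j\sim k$ if they have the same direction. For backward $k$, let $k'$ be its forward pass and $f^k$ its output component.

Put $\mathbf g^\ell=\gamma\beta N\,\partial f_q/\partial\mathbf h^\ell$. For $0<\tau<1$ in block $\ell$, let $x^k(\tau)\in\mathbb R^N$ be the state entering the block, namely $\mathbf h^\ell$ or $\mathbf g^{\ell+1}$. At $\tau=0,1$, use the states with indices $0,L$.

A forward pass *reads* with $U$ and *writes* with $V$. A backward pass does the reverse. Let $z_a^k$ be $N^{-1/2}$ times the product of the current reading row with $x^k(\tau_a)$. The value written is

$$
y_a^k=\phi(z_a^k)\quad\text{(forward)},\qquad y_a^k=\phi'(z_a^{k'})\,z_a^k\quad\text{(backward)}. \tag{2}
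$$

Denote the initial reading and writing matrices by $W^k,\bar W^k$, and their correlation matrices by $\Sigma^k,\bar\Sigma^k$. Pass $k$ enters at depth $e_k\in\{0,1\}$, and $I_k(\tau)$ is the interval between $e_k$ and $\tau$.

By Lemma 1, the accumulated updates of $W^k_{ai}$ and $\bar W^k_{ai}$ have the form

$$
N^{-1/2}\mathcal U^k(y_a,x_i(\tau_a);\theta),\qquad N^{-1/2}\bar{\mathcal U}^k(y_a,x_i(\tau_a);\theta).
$$

The entry value is $x_i^k(e_k)=\omega_i^k+\beta\mathcal E^k(x_i(e_k);\theta)$, where $\omega^k$ is its value under the initial endpoint weights. The functions $\mathcal U^k,\bar{\mathcal U}^k,\mathcal E^k$ involve only earlier steps. The parameter $\theta$ collects earlier outputs and, for Muon, the second moments of earlier fields at that depth.

**The limiting system.** At each depth $\tau$ there is one representative group, driven by a centered Gaussian array $u$:

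$$
\begin{aligned}
\mathbb E[u_a^ku_b^j]&=1_{j\sim k}\,\Sigma^k_{ab}\,\Phi_{kj}(\tau),\\
\zeta_a^k&=u_a^k+\kappa\sum_jA_{kj}(\tau)\,\frac1c\sum_b\Sigma^k_{ab}y_b^j,\\
z_a^k&=\zeta_a^k+m_\sharp^k(\tau,y_a),
\end{aligned}\tag{3}
$$

with $y$ given by (2). Write $\mathbb E_\sharp$ for expectation combined with averaging over $a$.

There is also one representative residual path $x=v+\beta d$. The process $v$ is centered Gaussian with $v^k(e_k)=\omega^k$, where $\omega$ has the law of $\omega_i$, and

$$
\begin{aligned}
\mathbb E[v^k(\tau)v^j(\tau')]&=\mathbb E[\omega^k\omega^j]+\kappa\int_{I_k(\tau)\cap I_j(\tau')}\Gamma_{kj}(s)\,ds,\\
d^k(\tau)&=\mathcal E^k(x(e_k);\theta(e_k))+\int_{I_k(\tau)}\Big[m_\flat^k(s,x(s))+\sum_jB_{kj}(s)x^j(s)\Big]ds.
\end{aligned}\tag{4}
$$

Let $h_{j,s}$ be the path whose $j$th component at $\tau$ is $1\{s\in I_j(\tau)\}$ and whose other components vanish. The coefficients satisfy

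$$
\begin{aligned}
\Phi_{kj}(\tau)&=\mathbb E[x^k(\tau)x^j(\tau)],&
\Gamma_{kj}(\tau)&=\frac{1_{j\sim k}}{c^2}\sum_{a,b}\bar\Sigma^k_{ab}\,\mathbb E[y_a^ky_b^j],\\
A_{kj}(\tau)&=\mathbb E\,\frac{\partial d^k(\tau)}{\partial v}[h_{j,\tau}],&
B_{kj}(\tau)&=\frac1c\sum_{a,b}\bar\Sigma^k_{ab}\,\mathbb E\frac{\partial y_a^k}{\partial u_b^j},\\
m_\sharp^k(\tau,\cdot)&=\mathbb E[\mathcal U^k(\cdot,x(\tau);\theta(\tau))\,x^k(\tau)],&
m_\flat^k(\tau,\cdot)&=\mathbb E_\sharp[\bar{\mathcal U}^k(y_a,\cdot\,;\theta(\tau))\,y_a^k].
\end{aligned}\tag{5}
$$

Derivatives are taken at fixed coefficients. We set $A_{kj}=B_{kj}=0$ unless $j<k$ and $j\not\sim k$. Finally, $\theta(\tau)$ uses population second moments and the outputs

$$
f_\infty^k=\gamma^{-1}\,\mathbb E\big[d^{k'}(1)\,\omega^k+x^{k'}(1)\,d^k(1)\big]. \tag{6}
$$

For $c=1$ and $\beta>0$, this is the system of Zhou & Bordelon with $\alpha=\kappa/\beta^2$. Their residual responses equal $\beta A$. The present form remains meaningful at $\beta=0$.

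**Theoretical Result 1 (Limiting dynamics for arbitrary ratios and groups).** *Suppose $0<\beta\le C_*$ and $\kappa=\beta^2N/P\le C_*$. Then (2)–(6) has a unique solution with bounded measurable $\Phi,A,\Gamma,B$. Put $\lambda=\log(NK)$ and*

$$
\varepsilon_*=\frac1{\beta\sqrt N}+\frac1L\quad\text{(SGD, Adam)},\qquad
\varepsilon_*=\frac1{\beta\sqrt N}+\frac1L+\sqrt{\frac c{N_\sharp}}\quad\text{(Muon)}.
$$

*Fix depths $s_1,\dots,s_r$, an interval $I$, and smooth functions $\psi_\flat,\psi_\sharp$ whose derivatives of each order at least two are bounded. There is a constant $C$ with the following property. If $\lambda^C\varepsilon_*\le1$, then for every $p$, with probability at least $1-C_p(NK)^{-p}$, the quantities*

$$
\begin{gathered}
\max_k|f^k-f_\infty^k|,\\
\Big|\frac1N\sum_i\psi_\flat(x_i(s_1),\dots,x_i(s_r))-\mathbb E\psi_\flat(x(s_1),\dots,x(s_r))\Big|,\\
\Big|\frac1K\sum_{\tau_a\in I}\psi_\sharp(z_a)-\int_I\mathbb E_\sharp\psi_\sharp(z_a(\tau))\,d\tau\Big|
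\end{gathered}
$$

*are at most $\lambda^C\varepsilon_*$. The constants do not depend on $N,N_\sharp,L,c,\beta,\Sigma^\uparrow,\Sigma^\downarrow$.*

The proof occupies Appendices A–E. For SGD and Muon the equation for $d$ is linear in $x$, so the limiting residual history is jointly Gaussian.

The first error term cannot be improved. At initialization the limiting output is zero. Conditionally on $\mathbf h^L$, each finite output is Gaussian with variance $(\|\mathbf h^L\|^2/N)/(\gamma^2\beta^2N)$.

Half Copy requires $c\to\infty$. Suppose $\Sigma^k$ and $\bar\Sigma^k$ have constant off-diagonal entries $\rho_k,\bar\rho_k\in[0,1]$. The system at $c=\infty$ has one representative unit, with source

$$
u^k=\sqrt{\rho_k}\,u_{\rm par}^k+\sqrt{1-\rho_k}\,u_{\rm own}^k .
$$

The two Gaussian vectors are independent, each with covariance $1_{j\sim k}\Phi_{kj}$. With $y_\circ=\mathbb E[y\mid u_{\rm par}]$, make the replacements

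$$
\begin{gathered}
\frac1c\sum_b\Sigma^k_{ab}y_b^j\ \longrightarrow\ \rho_ky_\circ^j,\qquad
\Gamma_{kj}=1_{j\sim k}\,\bar\rho_k\,\mathbb E[y_\circ^ky_\circ^j],\\
B_{kj}=\bar\rho_k\,\mathbb E\,\partial_j^{\rm all}y^k+(1-\bar\rho_k)\,\mathbb E\,\partial_j^{\rm own}y^k .
\end{gathered}\tag{7}
$$

Both derivatives refer to an additive shift of $u^j$. The first lets $y_\circ$ respond, and the second holds it fixed. Each group has become a mean-field population with a common noise.

**Theoretical Result 2 (Limits along growth paths).** *In Theoretical Result 1, suppose $\lambda^C\varepsilon_*\to0$ and $(\beta,\kappa)$ converges in $[0,C_*]^2$. Suppose that $c,\Sigma^\uparrow,\Sigma^\downarrow$ are fixed, or that $c\to\infty$ with fixed constant off-diagonal correlations. Then the outputs and statistics above converge in probability to those of the system at the limiting parameters, using (7) in the second case. That system has a unique bounded solution.*

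## 3 Consequences

### 3.1 Which shapes have an SDE limit?

Let $N$ and $L$ grow at least as a fixed positive power of $NK$. Choose

$$
c\asymp\max(1,K/N),\qquad \beta\asymp\min\big(1,\sqrt{K/N}\big),
$$

with $c$ dividing $K$, which is always possible for power-of-two sizes. Then $\kappa\asymp1$. For SGD and Adam,

$$
\varepsilon_*\asymp\frac1{\sqrt{N_\flat}}+\frac1{\sqrt{N_\sharp L}}+\frac1L .
$$

This is the error scale that Zhou & Bordelon predict at a fixed ratio. Up to logarithms, it holds uniformly over all ratios.

If both correlations equal one, all members of a group coincide and the system reduces to $c=1$. Thus the original SDE limit is also reached by shapes with $N_\flat/K\to0$, even when the copies sit in different blocks and read different residual states.

### 3.2 Does Half Copy reproduce the independent limit?

The linear one-step checkpoint of Zhou & Bordelon separates the two.

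**Theoretical Result 3 (One-step checkpoint).** *Take $\phi=\mathrm{Id}$, one input with $\|\mathbf x\|^2=D_{\rm i}$, loss $\frac12(f-1)^2$, frozen endpoints, and one SGD step with rate $\eta$ on both projections. Use Half Copy with $\rho\in(0,1]$ and $1\le c\le\infty$. Put $r_j=\rho^j+(1-\rho^j)/c$ and $\kappa_0=\kappa r_1$. The limiting residual variance is $e^{\kappa_0\tau}$ before the step, and afterwards it is*

$$
e^{\kappa_0\tau}+\eta^2e^{\kappa_0(1+\tau)}\Big[\frac{r_2}{r_1}\kappa_0\tau+2(2\beta^2+\kappa_0^2)\tau^2\Big(1+\frac{2\kappa_0\tau}3\Big)+\frac43\Big(\frac1{r_1}-1\Big)\kappa_0^3\tau^3\Big]. \tag{8}
$$

*The direct local update $m_\sharp$ of a hidden preactivation has second moment $\eta^2e^{\kappa_0(1+\tau)}$. The output becomes $2\eta e^{\kappa_0}/\gamma$.*

At $c=1$, (8) is their formula. An independent limit with the same initial variance must have the same $\kappa_0$, and the cubic coefficient in its bracket is then $2\kappa_0/3$ times the quadratic one. For $c>1$, $\rho<1$ and $\kappa,\eta>0$, the last term in (8) violates this relation. Hence no choice of $\alpha$, $\beta$ and common step size makes the independent limit reproduce Half Copy.

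### 3.3 Does learning survive when the ratio diverges?

It does. At $\beta=0$ we have $x=v$, so the residual paths have no drift. The hidden learning term $m_\sharp$ remains of order one and changes the covariance of the residual noise. Theoretical Result 3 holds at $\beta=0$. It shows that the hidden features, the residual variance and the output all change by order one in a single step.

## 4 Conclusion

An SDE limit with local feature learning does not require the residual width to be proportional to the hidden population. Correlated groups provide such a limit when the ratio is small, and a weaker coupling provides one when it is large. Half Copy has its own limiting dynamics. Whether their additional terms explain its empirical advantage remains open.

The theorem concerns a fixed training horizon and carries logarithmic losses. It does not cover ReLU, normalization, attention, or Adam with the stabilizer outside the square root. For Muon it requires many groups per block. At $c=1$ our Muon term is $N_\sharp^{-1/2}$ and allows singular values at the clipping threshold. We do not prove the $N_\sharp^{-1}$ rate that Zhou & Bordelon predict away from the threshold.

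## References

- R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.
- F. Benning, I. Nourdin, G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.
- B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
- L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168, 2026a.
- L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026b.
- L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.
- Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.
- W. Gibson, C. Reisinger. Outputs converge faster than hidden states in trained deep ResNets. arXiv:2611.36345, 2026.
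- Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.
- P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
- A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Mathematics 1464, 1991.
- G. Yang, E. Hu. Tensor Programs IV. ICML, 2021.
- G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. 2023.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI. ICLR, 2024.
- R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.
- D. Zhou, B. Bordelon. Sliding networks: A family of residual structures preserving feature learning and feature diversity. arXiv:2610.33840, 2026.

## A Finite-network and optimizer conventions

A dot denotes the Euclidean product. The product $\langle\cdot,\cdot\rangle$ and the norms $|\cdot|_N,|\cdot|_K$ average over coordinates. A smooth function is *regular* if its value at zero and each derivative of positive order are bounded, uniformly in any parameters.

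Let $\mathcal L_k$ be the derivative of the batch loss with respect to $f^k$. Summing over the backward passes of one step, with inputs $\mathbf x_k$ and components $q_k$, the normalized gradients are

$$
\begin{aligned}
G^\uparrow_{ai}&=\sum_k\mathcal L_k\,y_a^k\,x_i^{k'}(\tau_a),&
G^\downarrow_{ai}&=\sum_k\mathcal L_k\,y_a^{k'}x_i^k(\tau_a),\\
G^{\rm in}_{\cdot i}&=\sum_k\mathcal L_k\,\mathbf x_k\,x_i^k(0),&
G^{\rm out}_{\cdot i}&=\sum_k\mathcal L_k\,\mathbf e_{q_k}x_i^{k'}(1).
\end{aligned}
$$

The input gradient is written transposed, so each block or endpoint matrix has size $p\times N$ for some $p$.

Let $\mathsf M$ be a fixed linear combination of its gradients up to the current step. Let $\mathsf V$ be a fixed combination of their entrywise squares with positive coefficients. The SGD, Adam and Muon directions are

$$
\mathsf M,\qquad \frac{\mathsf M}{\sqrt{\mathsf V+\epsilon^2}},\qquad \sqrt{pN}\,F\big(\mathsf M/\sqrt{pN}\big).
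$$

Here $\epsilon,s_0>0$ are fixed, and $F$ replaces each singular value $s$ by $\min(s/s_0,1)$.

The next representation follows Zhou & Bordelon; for Adam see also Yang & Littwin (2023). We need its Lipschitz dependence at singular Gram matrices as well.

**Lemma 1.** *Each direction is Lipschitz in the gradient history, in Frobenius norm. The functions $\mathcal U^k,\bar{\mathcal U}^k$ are regular functions of finitely many bilinear forms in $(y,x)$, with coefficients locally Lipschitz in $\theta$. The same holds for $\mathcal E^k$ with linear forms in $x$.*

*Proof.* For SGD and Adam the direction is a regular entrywise function of the gradients. The map $F$ is a rescaled projection onto an operator-norm ball, so it is Lipschitz.

For Muon, write $\mathsf M=YHX^{\mathsf T}$, where $X,Y$ collect the histories and $H$ the loss derivatives and momentum weights. Put $R=X^{\mathsf T}X/N$ and $S=H^{\mathsf T}(Y^{\mathsf T}Y/p)H$. Write $\min(s_0^{-1},t^{-1/2})=s_0^{-1}+t\varphi(t)$, where $\varphi$ is Lipschitz. The direction equals $YH(s_0^{-1}+Z)X^{\mathsf T}$, with

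$$
Z=R^{1/2}\varphi(R^{1/2}SR^{1/2})R^{1/2}S=RS^{1/2}\varphi(S^{1/2}RS^{1/2})S^{1/2}.
$$

These identities hold for polynomial $\varphi$ by expansion, and in general by approximation. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. The first expression is therefore locally Lipschitz in $S$, and the second in $R$. ∎

Let $I_k^L(\tau)$ consist of $e_k$ and the blocks that pass $k$ has completed on reaching $\tau$. Define $h^L_{j,s}$ using $I_j^L$. The network equations become

$$
\begin{aligned}
z_a^k&=\big\langle\sqrt N\,W_a^k+\mathcal U_a^k,\ x^k(\tau_a)\big\rangle,\\
x^k(\tau)&=\omega^k+\beta\mathcal E^k+\frac\beta K\sum_{\tau_a\in I_k^L(\tau)}\big(\sqrt N\,\bar W_a^k+\bar{\mathcal U}_a^k\big)y_a^k .
\end{aligned}\tag{9}
$$

## B Existence and stability of the limiting system

A *test function* is a smooth function with polynomially bounded derivatives. Its argument is $z_a$, or the values of $(v,d)$ at finitely many depths.

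We use Gaussian interpolation. For independent centered Gaussian vectors or paths $u,u'$ with covariances $R,R'$,

$$
|\mathbb E\Psi(u)-\mathbb E\Psi(u')|\le\tfrac12\sup|R-R'|\ \sup_t\mathbb E\big\|\Psi''(\sqrt t\,u+\sqrt{1-t}\,u')\big\|_1. \tag{10}
$$

Here $\|\cdot\|_1$ sums the absolute second derivatives, or is their total variation for paths.

**Lemma 2.** *Let $(\beta,\kappa)\in[0,C_*]^2$. The following statements hold uniformly in $c,\Sigma^\uparrow,\Sigma^\downarrow$.*

*(a) The system has a unique bounded solution. The functions $m_\sharp,m_\flat$ are regular. The coefficients and $\theta$ are Lipschitz in $\tau\in(0,1)$, where functions carry the norm*
$$\|m\|=\sup_w\frac{|m(w)|+|\nabla m(w)|}{(1+|w|)^3}.$$

*(b) Hold $m_\sharp,m_\flat,\theta$ at their values in this solution. Optionally replace $\zeta$ by $T(\zeta)$ in the last line of (3), with $T$ regular. Suppose a bounded measurable pair $(\Phi,A)$ with $\Phi\succeq0$ is reproduced by (3)–(5) up to uniform error $e\le1$. Then it is bounded by $C$. Two such pairs differ by at most $Ce$, as do their $\Gamma$, $B$ and test-function expectations.*

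*Proof.* Write $\Theta_k=((\Phi_{kj},A_{kj})_{j\le k},m_\sharp^k)$ and $\Xi_k=((\Gamma_{kj},B_{kj})_{j\le k},m_\flat^k)$. The hidden equations map $\Theta$ to $\Xi$, and the residual equations map $\Xi$ to a new $\Theta$. At given coefficients, both are explicit recursions over passes.

*Hidden estimate.* The hidden recursion uses smooth functions with polynomially bounded derivatives, and averages with total absolute weight at most one. For bounded coefficients, regular $m_\sharp$ and Gaussian sources of bounded variance, the chain rule and Hölder's inequality give

$$
\sum_{b_1,\dots,b_r}\big\|\partial_{u_{b_1}}\cdots\partial_{u_{b_r}}z_a\big\|_{L^p}\le C_{r,p}. \tag{11}
$$

To compare two inputs, change the covariance using (10), then change $A,m_\sharp$ pathwise in the recursion and its first derivative. This gives

$$
|\Xi_k-\Xi_k'|(\tau)\le C\sum_{j\le k}|\Theta_j-\Theta_j'|(\tau)+C|\theta-\theta'|(\tau), \tag{12}
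$$

and the same bound for test-function expectations. For $m_\flat$, the cubic weight absorbs the powers of $x$ produced by differentiating the functions of Lemma 1.

*Residual estimate.* The drift $d^k(\tau)$ is built from earlier components of $v$ by regular functions, endpoint evaluations and integrals. Its derivatives therefore have bounded total variation. Doob's inequality bounds all moments of $\sup|v|$. Row $k$ of $\Xi$ affects $(v^{<k},v^k(\tau),d^k(\tau))$ only through $I_k(\tau)$. The same two comparisons give, for the new coefficients,

$$
|\Theta_k-\Theta_k'|(\tau)\le C\sum_{j<k}\sup|\Xi_j-\Xi_j'|+C\sup|\theta-\theta'|+C\int_{I_k(\tau)}|\Xi_k-\Xi_k'|, \tag{13}
$$

and corresponding bounds for test functions. The part of $\theta$ used in pass $k$ consists of test-function expectations of earlier passes.

*Growth.* Suppose the earlier rows are bounded, and put $w=1+\Phi_{kk}^{1/2}+|A_{k\cdot}|$. By Cauchy–Schwarz, each regularity bound of $m_\sharp^k$ is at most $Cw$. Since $\phi',\phi''$ are bounded and the backward formula (2) is linear in $z^k$,

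$$
\|y_a^k\|_{L^2}+|B_{k\cdot}|\le Cw .
$$

Hence $\Gamma_{kk}\le Cw^2$, and each regularity bound of $m_\flat^k$ is at most $Cw$. One iteration satisfies

$$
w_{\rm new}(\tau)^2\le C+C\int_{I_k(\tau)}w^2. \tag{14}
$$

*Conclusion.* Construct the rows successively by Picard iteration, starting from $\Xi_k=0$. Positive semidefiniteness is preserved. The iterates are bounded by (14), and (12)–(13) bound successive differences by $C^m/m!$. This proves existence. Grönwall's inequality gives uniqueness. Applied first to (14) and then to (12)–(13), with an added error $e$, it also gives (b).

For regularity in depth, $d(\tau)$ is Lipschitz in every $L^p$, and the covariance of $v$ is Lipschitz. Moving $\tau$ changes $h_{j,\tau}$ only on an interior interval of the same length. With (10), this makes $\Theta$ Lipschitz. The hidden estimate then applies to $\theta$ and $\Xi$. ∎

*Proof of Theoretical Result 2, given Result 1.* With constant off-diagonal correlations,

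$$
\frac1c\sum_b\Sigma^k_{ab}y_b=\rho_k\,\frac1c\sum_by_b+\frac{1-\rho_k}c\,y_a .
$$

Couple the group to $c$ copies of the unit (7) that share $u_{\rm par}$. These copies are conditionally i.i.d., so their average is within $O(c^{-1/2})$ of $y_\circ$ in every $L^p$. Induction over passes gives the same error for each unit.

The argument also applies to the recursion differentiated in a common shift of the sources. For a shift of $u_a$ alone, exchangeability and (11) make the derivative of the group average $O(1/c)$ in $L^p$. Thus the hidden map converges to (7), uniformly on bounded inputs with regular $m_\sharp$.

Estimates (12)–(14), and hence Lemma 2, pass to $c=\infty$. The pathwise comparisons above also give continuity of both maps in $(\beta,\kappa)$. Subtracting the two fixed-point equations and applying Grönwall's inequality shows that the solutions converge. ∎

## C Stability of the finite network

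Put $\delta=1/(\beta\sqrt N)$ and $\varepsilon=\delta+1/L$. Then $N^{-1/2}+P^{-1/2}\le C\delta$. We may assume that $NK$ is large and $\varepsilon_*\le\lambda^{-C_0}$ for a large constant $C_0$. From now on $U,V$ denote the initial matrices.

An event is *negligible* if its probability is $O_p((NK)^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\lambda^CY$ outside a negligible event. Polynomially many such bounds hold simultaneously. Before taking an expectation or conditional expectation, we truncate a variable at its $\prec$ bound. The choice of truncation has a negligible effect.

### C.1 The initial matrices

For a depth interval $I$, let $U_I,V_I$ consist of the rows with $\tau_a\in I$.

**Lemma 3.** *There is an event $\mathcal G$, invariant under permutations of the residual coordinates and with negligible complement, on which*

$$
\begin{gathered}
|U_{ai}|,|V_{ai}|,|\omega_i^k|\le\lambda,\qquad |U_a\cdot V_b|,|U_a\cdot\omega^k|,|V_a\cdot\omega^k|\le\lambda\sqrt N,\\
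\|U\|,\|V\|\le\frac{C\sqrt K}\beta,\qquad \frac\beta K\|U_IV_I^{\mathsf T}\|\le C\big(|I|^{1/2}+\lambda P^{-1/2}\big)\quad\text{for all }I.
\end{gathered}
$$

*Proof.* The first line follows from subgaussian tails and Bernstein's inequality.

Cover $I$ by $m\le P|I|+2$ groups. Let $U^{(r)},V^{(r)}$ be the $m\times N$ matrices formed by their $r$th members. Each has independent centered subgaussian entries, and so has norm at most $C(\sqrt N+\sqrt m+\lambda)\le C\sqrt P/\beta$.

Conditionally on $V$, a bilinear form of $U^{(r)}V^{(r')\mathsf T}$ in two unit vectors is subgaussian with parameter $C\|V^{(r')}\|$. Nets on the two spheres in $\mathbb R^m$ give

$$
\|U^{(r)}V^{(r')\mathsf T}\|\le C\beta^{-1}\sqrt P\,(\sqrt m+\lambda).
$$

Each bound fails with probability $O(e^{-\lambda^2})$. Assembling the submatrices costs a factor $\sqrt c$ for $U,V$ and a factor $c$ for the product. ∎

The *lift* of a residual path $x$ is the pair $(\zeta,x)$ with $\zeta_a^k=N^{-1/2}W_a^k\cdot x^k(\tau_a)$. On $\mathcal G$, if $x=\sum_Ix_I1_I$ with disjoint intervals, then

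$$
\beta|\zeta|_K\le C\Big(\sum_I|x_I|_N^2\Big)^{1/2}.\qquad\text{Also,}\qquad
\Big|\frac{\beta\sqrt N}K\sum_a\bar W_a^ky_a\Big|_N\le C|y|_K . \tag{15}
$$

The next lemma controls feedback within a pass. Grouping consecutive layers to handle small hidden width is also used by Chaintron et al. (2026b).

**Lemma 4.** *Let $\mathcal U,\bar{\mathcal U}$ be any arrays with $K^{-1}\sum_a(|\mathcal U_a|_N^2+|\bar{\mathcal U}_a|_N^2)\le C$. Define*

$$
\mathcal T_{ab}=\frac\beta K\,1\{\tau_b\in I_k^L(\tau_a)\}\,\big\langle\sqrt NW_a^k+\mathcal U_a,\ \sqrt N\bar W_b^k+\bar{\mathcal U}_b\big\rangle .
$$

*On $\mathcal G$, $\|\mathcal T\|+\|(1-\mathcal TD)^{-1}\|\le C'$ for every diagonal $D$ with entries bounded by $\|\phi'\|_\infty$.*

*Proof.* Let $I$ be a union of consecutive blocks, and first omit $\mathcal U,\bar{\mathcal U}$. Bisect $I$ recursively at block boundaries. The triangular matrix $1_I\mathcal T1_I$ is a sum over $O(\lambda)$ levels of rectangles. Rectangles at one level have disjoint rows and columns, and their lengths decrease geometrically with the level. Lemma 3 bounds the sum by $C|I|^{1/2}+C\lambda^2P^{-1/2}$.

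Put $w(I)=K^{-1}\sum_{\tau_a\in I}(1+|\mathcal U_a|_N^2+|\bar{\mathcal U}_a|_N^2)$. By (15) and Cauchy–Schwarz, the three omitted terms have norm at most $Cw(I)^{1/2}$. This bounds $\|\mathcal T\|$.

Now partition the depth into boundedly many intervals, each a single block or of sufficiently small $w$. On a single block $\mathcal T$ vanishes. Every diagonal piece of $\mathcal TD$ thus has norm at most $1/2$, and triangular substitution bounds the inverse. ∎

### C.2 The frozen network

The *frozen network* replaces the learning terms in (9) by those of the limiting solution. We also insert a temporary clip $T$. It is regular, equals the identity on $[-\lambda,\lambda]$, and satisfies $|T|\le2\lambda$ and $|T'|\le1$. Until Appendix E, finite fields refer to this network.

Its *sites* are the units $a$ and the pairs $(i,\tau)$. Give $a$ and $i$ uniform probability measures. Give $\tau$ the measure $\mu$, which is Lebesgue measure plus unit atoms at $0$ and $1$. Write $|\cdot|_2,|\cdot|_\infty$ for norms of $\mathbb R^n$-valued fields on the sites.

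Define a pointwise map $\mathsf F$ as follows.

- At $a$, it sends $\zeta_a$ to $y_a$ through (2) and $z_a^k=T(\zeta_a^k)+m_\sharp^k(\tau_a,y_a)$.
- At $(i,\tau)$, its $k$th component is $m_\flat^k(\tau,x_i)$ in the interior, $\mathcal E^k(x_i;\theta(e_k))$ at $e_k$, and zero at the other endpoint.

Its derivatives of each fixed positive order are $\prec1$ everywhere, and $|y|_\infty\prec1$.

For a field $(y,w)$ put

$$
\mathcal O_\tau^k(y,w)=\frac{\beta\sqrt N}K\sum_{\tau_a\in I_k^L(\tau)}\bar W_a^ky_a^k+\beta\int_{I_k^L(\tau)}w^k\,d\mu\ \in\mathbb R^N .
$$

Let $\mathcal O(y,w)$ be the lift of this path, and let $o$ be the lift of the constant path $\omega$. The frozen network $\sigma=(\zeta,x)$ solves

$$
\sigma=o+\mathcal O\mathsf F(\sigma). \tag{16}
$$

This is an explicit recursion over passes and blocks.

For $p\in\mathbb R^N$, let $\mathcal I_{j,s}p$ be the lift of $p\,h^L_{j,s}$. Put $D=\mathsf F'(\sigma)$ and $Q=(1-\mathcal OD)^{-1}$. When $\mathcal I_{j,s}p$ is added to $o$, the derivative of $x^k(\tau)$ with respect to $p$ is

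$$
J_{kj}(\tau,s)=h^{L,k}_{j,s}(\tau)\,\mathrm{Id}+\tilde J_{kj}(\tau,s),\qquad \tilde J_{kj}(\tau,s)=\mathcal O_\tau^kDQ\,\mathcal I_{j,s}.
$$

On $\mathcal G$, with $|\cdot|_N$ as the norm on $\mathbb R^N$, we have

$$
\begin{gathered}
\|\mathcal O\|+\|\mathcal O_\tau\|\le C,\qquad \|\mathcal O\|_{2\to\infty}+\|\mathcal O_\tau\|_{\rm HS}\prec\beta\sqrt N=\delta^{-1},\\
\|Q\|\prec1,\qquad \|\mathcal I\|\le C/\beta,\qquad \|Q\mathcal I\|_{\rm HS}\le C\|Q\mathcal I\|_{2\to\infty}\prec\sqrt N .
\end{gathered}\tag{17}
$$

The operator bounds on $\mathcal O,\mathcal O_\tau,\mathcal I$ follow from (15) and Lemma 4. The second bound follows from the first line of Lemma 3 and Cauchy–Schwarz.

To bound $Q$, note that $D$ is lower triangular in passes. Its diagonal vanishes on residual sites and is bounded by $\|\phi'\|_\infty$ on hidden sites. Lemma 4 therefore applies once per pass. The same reasoning applies to averages of derivatives of $\mathsf F$, and so to differences of solutions.

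The last bound follows from $\|\mathcal I\|_{2\to\infty}\prec\sqrt N$ and $Q\mathcal I=\mathcal I+\mathcal ODQ\mathcal I$.

In particular, with $\|\cdot\|_*$ the nuclear norm,

$$
|\sigma|_2+\sup_\tau|x(\tau)|_N\prec1,\qquad \|J\|_{\rm HS}\prec\sqrt N,\qquad \|\tilde J\|_*\prec\beta N .
$$

If $\tau,\tau'$ are $r$ blocks apart, the entry bounds give $\|\mathcal O_\tau-\mathcal O_{\tau'}\|_{\rm HS}\prec\beta\sqrt{Nr/L}$ and $\|\mathcal I_{j,\tau}-\mathcal I_{j,\tau'}\|_{\rm HS}\prec\sqrt{Nr/L}$. Moving a depth argument by $r$ blocks therefore gives

$$
\|\text{change of }\tilde J\|_*\prec\beta N\sqrt{r/L},\qquad |\text{change of }x|_N\prec\sqrt{r/L}. \tag{18}
$$

### C.3 Concentration

For a group $g$, the *cavity network* $\sigma^g$ solves (16) with $\mathsf F^g=1_{g^c}\mathsf F$. The group still reads but no longer writes. All the bounds above hold for the corresponding $D^g,Q^g,J^g$.

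For two initializations in $\mathcal G$, set $\Delta=P^{-1/2}H+\delta H'$. Here $H$ and $H'$ are the Euclidean distances between the Gaussian variables generating the block weights and the endpoint weights, respectively.

**Lemma 5.** *The two frozen networks satisfy*

$$
|\sigma-\sigma'|_2+|D-D'|_2+\sup_\tau|x(\tau)-x'(\tau)|_N+\frac{\|J-J'\|_*}{\beta N}\le\lambda^C\Delta .
$$

*The same bound compares $\sigma$ with $\sigma^g$, with $\Delta=P^{-1/2}$. For both $\sigma$ and $\sigma^g$ we have $|x|_\infty\prec1$, and the increment of each $x_i$ over a union $I$ of consecutive blocks is $\prec|I|^{1/2}$.*

*Proof.* The initialization assumption gives $K^{-1/2}\|W-W'\|_{\rm F}\le C\Delta$ for $W=U,V$. Changing a reading matrix changes $|\zeta|_K$ by at most $C\Delta\sup|x|_N$. Changing a writing matrix produces a path of total variation at most $C\beta\Delta|y|_K$, and (15) applies to each of its jumps. Hence

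$$
\|\mathcal O-\mathcal O'\|+\beta^{-1}\|\mathcal O_\tau-\mathcal O_\tau'\|_{\rm HS}+\|\mathcal I-\mathcal I'\|_{\rm HS}+|o-o'|_2\prec\Delta .
$$

Subtracting the equations (16) and using the resolvent bound proves the first three estimates. For the cavity, the defect is $\mathcal O1_g\mathsf F(\sigma)$, whose norm is $\prec P^{-1/2}$.

For $J$, use

$$
DQ-D'Q'=(1+DQ\mathcal O)(D-D')Q'+DQ(\mathcal O-\mathcal O')D'Q'
$$

and $\|(D-D')Q'\mathcal I'\|_{\rm HS}\le C|D-D'|_2\|Q'\mathcal I'\|_{2\to\infty}$. Each term of $J-J'$ is then a product of two Hilbert–Schmidt operators whose norms multiply to $O_\prec(\beta N\Delta)$.

Finally, consider $\xi_i=\beta\sqrt NK^{-1}\sum_{\tau_a\in I}\bar W^k_{ai}y_a^k$. Between two points of $\mathcal G$ it changes by

$$
O_\prec(\delta^{-1}|I|^{1/2}\Delta)=O_\prec\big(|I|^{1/2}(H+H')\big).
$$

Extend it from $\mathcal G$ with the same Lipschitz constant. Gaussian concentration bounds its fluctuations by $O_\prec(|I|^{1/2})$. By (15) and exchangeability in $i$, $\mathbb E[\xi_i^21_{\mathcal G}]\prec|I|$. Thus $\xi_i\prec|I|^{1/2}$.

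The drift is a regular function of earlier passes, so induction gives the bounds on $x_i$. The cavity is treated identically. ∎

The same extension argument shows that a statistic with Lipschitz constant $M$ for $\Delta$ fluctuates by $O_\prec(M\delta)$. Conditionally on the endpoint weights, it fluctuates by $O_\prec(MP^{-1/2})$. Define

$$
\hat\Phi_{kj}(\tau)=\mathbb E\big[\langle x^k(\tau),x^j(\tau)\rangle1_{\mathcal G}\big],\qquad
\hat A_{kj}(\tau)=1_{j\not\sim k}\,\mathbb E\Big[\frac{\operatorname{tr}J_{kj}(\tau,\tau)}{\beta N}1_{\mathcal G}\Big].
$$

The corresponding random quantities and their cavity versions lie within $O_\prec(\delta)$ of these means.

Let $Y(u)$ be the solution map $u\mapsto y$ of (3), with the clip $T$ and coefficients $\hat A,m_\sharp$. Let $\hat\Gamma,\hat B$ be the coefficients it produces from $\hat\Phi$. The proof of (11) shows that the summed sup norms of the derivatives of $Y_a$ of each fixed order are $\prec1$. In particular $\hat\Gamma,\hat B\prec1$.

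## D The cavity calculation

### D.1 The law of one group

Fix a group $g$ and any depth $\tau$ inside its interval. Let $r_g$ count the block boundaries in that interval, and put $\delta_g=\delta+\sqrt{r_g/L}$. For a union $I$ of consecutive blocks, Cauchy–Schwarz gives

$$
\frac1P\sum_{g\subset I}\delta_g\le C\delta|I|. \tag{19}
$$

Let $\mathbb E_g$ integrate the weights of $g$. A quantity is *cavity-measurable* if it does not depend on these weights. This holds for $J^g$, and for the values of $\sigma^g$ and $Q^g\mathcal I$ off $g$.

We use the Hanson–Wright inequality of Adamczak (2015). If $X$ is a centered $C$-Lipschitz image of a standard Gaussian vector, then

$$
\mathbb P\big(|X^{\mathsf T}MX-\mathbb EX^{\mathsf T}MX|>t\|M\|_{\rm HS}\big)\le2e^{-\min(t,t^2)/C'}.
$$

Let $\chi$ be a cavity-measurable diagonal matrix with entries $\prec1$, and let $b\in g$. Off $g$, each value of $Q^g\mathcal I_{j,s}\chi\bar W_b^l$ is a linear form in $\bar W_b^l$. By (17), its coefficient vector has Euclidean norm $\prec1$. On $g$, the value is a bilinear form in two rows of the group. Therefore

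$$
\begin{aligned}
|1_{g^c}Q^g\mathcal I_{j,s}\chi\bar W_b^l|_\infty&\prec1,\\
(Q^g\mathcal I_{j,s}\chi\bar W_b^l)_a^k&=1_{l\not\sim k}\,\Sigma^k_{ab}\,N^{-1/2}\operatorname{tr}\big(J^g_{kj}(\tau_a,s)\chi\big)+O_\prec(1),\qquad a\in g.
\end{aligned}\tag{20}
$$

For a field $w$ supported on $g$, its first-order effect is

$$
\pi(w):=Q^g\mathcal Ow=\frac{\kappa\delta}c\sum_{b\in g}\sum_jw_b^j\,Q^g\mathcal I_{j,\tau_b}\bar W_b^j .
$$

By (18) and (20), simultaneously for all $|w|_\infty\prec1$,

$$
|1_{g^c}\pi(w)|_\infty\prec\delta,\qquad
\pi(w)_a^k=\kappa\sum_j\hat A_{kj}(\tau)\frac1c\sum_b\Sigma^k_{ab}w_b^j+O_\prec(\delta_g)\quad(a\in g). \tag{21}
$$

**Lemma 6.** *Let $u=\zeta^g|_g$ and $y_g=1_g\mathsf F(\sigma)$. Then*

$$
\sigma=\sigma^g+\pi(y_g)+\mathcal Or,\qquad |r|_2\prec\delta^2,\qquad y_a=Y_a(u)+O_\prec(\delta_g)\quad(a\in g). \tag{22}
$$

*Let $\dot y$ be the derivative of $y$ under the injection $\mathcal I_{j,s}$ in the direction $p=N^{-1/2}\chi\bar W_a^k$, where $a\in g$. Then*

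$$
\dot y_a^k=\sum_{l\not\sim k}\sum_{b\in g}\bar\Sigma^k_{ab}\,\frac{\partial Y_a^k}{\partial u_b^l}(u)\,\frac1N\operatorname{tr}\big(J^g_{lj}(\tau_b,s)\chi\big)+O_\prec(\delta_g). \tag{23}
$$

*Proof.* Put $\sigma'=\sigma^g+\pi(y_g)$. Subtraction gives $\sigma-\sigma'=\mathcal Or$, where

$$
r=\big[\mathsf F^g(\sigma)-\mathsf F^g(\sigma')\big]+\big[\mathsf F^g(\sigma')-\mathsf F^g(\sigma^g)-D^g\pi(y_g)\big].
$$

The second bracket is uniformly $\prec\delta^2$, by (21) and Taylor's formula. The first equals $\tilde D\mathcal Or$ for an averaged derivative $\tilde D$. The resolvent bound gives $|r|_2\prec\delta^2$, and (17) gives $|\mathcal Or|_\infty\prec\delta$.

On $g$, the fields thus satisfy the clipped equations (3) with source $u$, up to $O_\prec(\delta_g)$. Here we also used the depth regularity of $m_\sharp$. Those equations are triangular in passes, which proves (22).

For the derivative, $\dot\sigma=Q\mathcal I_{j,s}p$ satisfies $|\dot\sigma|_\infty\prec1$ by (17). Put $\dot\sigma'=Q^g\mathcal I_{j,s}p+\pi(\dot y_g)$, which is $\prec\delta$ off $g$ by (20)–(21). Then $\dot\sigma-\dot\sigma'=\mathcal O\dot r$, where

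$$
\dot r=1_{g^c}D\mathcal O\dot r+(1_{g^c}D-D^g)\dot\sigma' .
$$

By Lemma 5, the last term has $L^2$ norm $\prec\delta^2$. Hence $|\mathcal O\dot r|_\infty\prec\delta$. On $g$ we obtain the linearization of (3), with source given by (20). Solving it gives (23). ∎

Conditionally on the cavity, $u$ is $N^{-1/2}$ times a sum of $N$ independent centered vectors. Their maximum norms have moments $\prec1$, by Lemma 5. Lindeberg replacement with a third-order Taylor expansion therefore replaces $u$ by a Gaussian array at cost $O_\prec(N^{-1/2})$. This applies to test functions of one or two units, and to $\sum_b\bar\Sigma^k_{ab}\partial Y_a^k/\partial u_b^l$. It also applies jointly with an additional read $N^{-1/2}\bar W_a^k\cdot\chi$, when $\chi$ is a cavity-measurable vector with entries $\prec1$.

The conditional covariance of $u$ is

$$
1_{j\sim k}\Sigma^k_{ab}\langle x^{g,k}(\tau_a),x^{g,j}(\tau_b)\rangle=1_{j\sim k}\Sigma^k_{ab}\hat\Phi_{kj}(\tau)+O_\prec(\delta_g).
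$$

By (10), for the functions of the group just listed,

$$
\mathbb E_g\Psi=\big(\text{expectation of }\Psi\text{ in the clipped system (3) with }\hat\Phi,\hat A\big)+O_\prec(\delta_g). \tag{24}
$$

### D.2 The law of a residual coordinate

Define finite versions of $d$ and $v$ by

$$
d_i^k(\tau)=\mathcal E^k(x_i(e_k);\theta(e_k))+\int_{I_k^L(\tau)}\Big[m_\flat^k(s,x_i(s))+\sum_l\hat B_{kl}(s)x_i^l(s)\Big]ds,\qquad v_i=x_i-\beta d_i .
$$

Then

$$
v^k(\tau)-\omega^k=\frac{\beta\sqrt N}K\sum_{\tau_a\in I_k^L(\tau)}\bar W_a^ky_a^k-\beta\int_{I_k^L(\tau)}\sum_l\hat B_{kl}\,x^l\,ds. \tag{25}
$$

We show that $v_i$ approximately satisfies Gaussian integration by parts.

A functional $\chi$ of a path belongs to $\mathcal C^0$ if it is everywhere bounded by $\lambda^C$. It belongs to $\mathcal C^{r+1}$ if, in addition,

$$
\chi'(v)[h]=\sum_l\int\chi_{l,s}(v)\,h^l(s)\,\nu(ds)
$$

for a probability measure $\nu$ independent of $v$, with $\chi_{l,s}\in\mathcal C^r$ uniformly.

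The maps $x_i\mapsto v_i$ and $v_i\mapsto d_i$ are finite compositions of regular functions, coefficients $\prec1$ and $\mu$-integrals. By the chain rule, substituting them preserves these classes, and their derivative densities belong to every class.

**Lemma 7.** *Put $R_{k,\tau}=\kappa\int_{I_k^L(\tau)}\sum_j\hat\Gamma_{kj}(s)\,h^L_{j,s}\,ds$. For $\chi\in\mathcal C^1$ and the injection $\mathcal I_{j,s}p$,*

$$
\mathbb E\,\frac1N\sum_i\chi(v_i)\big(\partial_{p_i}v_i^k(\tau)-h^{L,k}_{j,s}(\tau)\big)\prec\beta\delta . \tag{26}
$$

*For $\chi\in\mathcal C^2$,*

$$
\mathbb E\,\frac1N\sum_i\Big((v_i^k(\tau)-\omega_i^k)\,\chi(v_i)-\chi'(v_i)[R_{k,\tau}]\Big)\prec\delta . \tag{27}
$$

*Moreover $\mathbb E\langle v^k(\tau)-\omega^k,\omega^l\rangle\prec\beta\delta$.*

*Proof.* Write $\chi$ also for the vector $(\chi(v_i))_i$ and for its diagonal matrix. Let $\chi^g$ be its cavity version. Minkowski's inequality and Lemma 5 give $|\chi-\chi^g|_N\prec\delta$.

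In the averages over units below, every summand is $\prec1$. We may therefore discard a bounded number of groups, including one cut by the end of $I_k^L(\tau)$, at cost $O_\prec(1/P)$ in the average.

*Proof of (26).* The injection contributes $h^L_{j,s}$ directly. The first term of (25) contributes

$$
\frac\beta K\sum_{\tau_a\in I_k^L(\tau)}\partial_py_a^k\big[N^{-1/2}\chi\bar W_a^k\big].
$$

By (17), replacing $\chi$ by $\chi^g$ changes each summand by $O_\prec(\delta)$. Apply (23), and replace $\tau_b$ by an arbitrary depth $\tau'$ of the group. By (18) this costs $O_\prec(\delta_g)$, except in the one group where $h^L_{j,s}$ jumps.

The traces are cavity-measurable, so (24) turns their averaged coefficients into $\hat B_{kl}(\tau')$. Restore the full traces by Lemma 5, average over $\tau'$, and sum using (19). The result is

$$
\beta\int_{I_k^L(\tau)}\sum_l\hat B_{kl}(\tau')\,\mathbb E\frac1N\operatorname{tr}\big(J_{lj}(\tau',s)\chi\big)\,d\tau'+O_\prec(\beta\delta).
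$$

The second term of (25) cancels this integral.

*Proof of (27).* Pairing the first term of (25) with $\chi$ gives $K^{-1}\sum_ay_a^k\,\beta N^{-1/2}\bar W_a^k\cdot\chi$. Let $M_{j,s}^g$ be the derivative matrix of $\chi^g$ under the injection $\mathcal I_{j,s}$. It is an average of products of bounded diagonal matrices with $J^g$, so $\|M^g_{j,s}\|_{\rm HS}\prec\sqrt N$.

Expand $\chi$ using (21)–(22). The remainder has $N$-norm $\prec\delta^2$, and so contributes $O_\prec(\beta\sqrt N\delta^2)=O_\prec(\delta)$. Hanson–Wright applied to the linear term gives

$$
\frac{\beta\,\bar W_a^k\cdot\chi}{\sqrt N}=\frac{\beta\,\bar W_a^k\cdot\chi^g}{\sqrt N}+\kappa\sum_{j\sim k}\frac1c\sum_{b\in g}\bar\Sigma^k_{ab}\,y_b^j\,\frac{\operatorname{tr}M^g_{j,\tau_b}}N+O_\prec(\delta). \tag{28}
$$

Multiply by $y_a^k$, apply $\mathbb E_g$, and average over $a\in g$.

For the first term, use (22), Lindeberg replacement and Gaussian integration by parts. This gives

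$$
\beta\sum_l\hat B_{kl}(\tau')\langle x^{g,l}(\tau'),\chi^g\rangle+O_\prec(\beta\delta_g).
$$

After summation it cancels the second term of (25), with error $O_\prec(\beta\delta)$.

In the second term of (28), replace $\tau_b$ by $\tau'$. The part containing $\tilde J$ changes by $O_\prec(\delta_g)$. The direct part changes by $O_\prec(\nu(E_g))$. Here $\nu$ is the measure attached to $\chi$ as a functional of $x$, and $E_g$ is the set on which $h^L_{j,s}$ varies as $s$ ranges over the group. These sets have bounded overlap, so their total contribution is $O_\prec(1/P)$.

By (24) and Lemma 5, the second term sums to

$$
\kappa\int_{I_k^L(\tau)}\sum_j\hat\Gamma_{kj}(s)\,\mathbb E\frac1N\sum_i\chi'(v_i)[\partial_{p_i}v_i]\,ds+O_\prec(\delta),
$$

where the injection is at $(j,s)$. Applying (26) to the densities of $\chi'$ proves (27).

For $\chi=\omega^l$, only the first term of (28) is present. This proves the last claim. ∎

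Let $\tilde v$ be an independent centered Gaussian path with covariance $\kappa\int_{I_k(\tau)\cap I_j(\tau')}\hat\Gamma_{kj}$. This covariance differs from $R^j_{k,\tau}(\tau')$ by $O_\prec(1/L)$.

For $\psi\in\mathcal C^3$, differentiate

$$
\mathbb E\psi\big(\omega_1+\sqrt t\,(v_1-\omega_1)+\sqrt{1-t}\,\tilde v\big)
$$

in $t$. For the term containing $v_1$, use exchangeability and (27) conditionally on $\tilde v$. This is allowed because $\omega_1^k=v_1^k(e_k)$, and the direction $R_{k,\tau}$ does not move these entry values. For the other term, use Gaussian integration by parts. The second derivatives cancel up to $O_\prec(\varepsilon/\sqrt t)$. Integration in $t$ yields

$$
\mathbb E\psi(v_1)=\mathbb E\psi(\omega+\tilde v)+O_\prec(\varepsilon). \tag{29}
$$

Test functions of $(v,d)$ are covered after a cutoff at a power of $\lambda$, since both paths are $\prec1$. On the right side, replacing $I^L,h^L$ by $I,h$ in the drift and its derivative costs $O_\prec(1/L)$ pathwise.

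### D.3 Closing the equations

For $j\not\sim k$,

$$
\frac{\operatorname{tr}J_{kj}(\tau,\tau)}{\beta N}=\frac1{\beta N}\sum_i\partial_{p_i}v_i^k(\tau)+\frac1N\sum_i\frac{\partial d^k(\tau)}{\partial v}(v_i)[\partial_{p_i}v_i].
$$

By (26), the first term has mean $O_\prec(\delta)$. In the mean of the second, (26) replaces $\partial_{p_i}v_i$ by $h^L_{j,\tau}$. Now apply (29) to this functional and to $x^k(\tau)x^j(\tau)$. We find that the clipped system reproduces $(\hat\Phi,\hat A)$ up to $O_\prec(\varepsilon)$.

The true pair $(\Phi,A)$ is reproduced by the clipped system up to an error smaller than any power of $1/(NK)$. Indeed, bounded coefficients give

$$
\max_a|\zeta_a|\le C\big(1+\max_a|u_a|\big), \tag{30}
$$

so the clip is active with negligible probability, and (11) controls that event. Lemma 2(b) now gives

$$
\sup_\tau\big(|\hat\Phi-\Phi|+|\hat A-A|+|\hat\Gamma-\Gamma|+|\hat B-B|\big)\prec\varepsilon . \tag{31}
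$$

In particular, $\hat\Phi$ and $\hat A$ are bounded by constants. The cavity reads $u_a$ are then conditionally subgaussian with bounded parameters, and so are at most $\lambda^{3/4}$ outside a negligible event. By (30) and the proof of Lemma 6, $\max_a|\zeta_a|<\lambda$. Thus the clip is inactive in the finite frozen network, outside a negligible event.

**Lemma 8.** *In the frozen network, residual test-function averages are within $O_\prec(\varepsilon)$ of their limiting values, and*

$$
\frac{\langle x^{k'}(1),x^k(1)\rangle}{\gamma\beta}=f_\infty^k+O_\prec(\varepsilon). \tag{32}
$$

*For a union $I$ of consecutive blocks and a hidden test function $\psi$, which may depend on $\tau$ in a Lipschitz way,*

$$
\frac1K\sum_{\tau_a\in I}\psi(\tau_a,z_a)-\int_I\mathbb E_\sharp\psi(\tau,z_a(\tau))\,d\tau\prec\varepsilon|I|+\sqrt{|I|/P}. \tag{33}
$$

*The test functions may carry factors $\lambda^C$.*

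*Proof.* The residual claim follows from (29), (31) and concentration.

For (32), decompose

$$
\frac{\langle x^{k'}(1),x^k(1)\rangle}\beta=\frac{\langle\omega^{k'},\omega^k\rangle}\beta+\frac{\langle v^{k'}(1)-\omega^{k'},\omega^k\rangle}\beta+\langle d^{k'}(1),\omega^k\rangle+\langle x^{k'}(1),d^k(1)\rangle .
$$

The first term is $\prec\delta$ by independence. The second has mean $\prec\delta$ by Lemma 7. By (25) it equals

$$
\big\langle y^{k'},N^{-1/2}V\omega^k\big\rangle-\int_0^1\sum_l\hat B_{k'l}\langle x^l,\omega^k\rangle\,ds,
$$

which has Lipschitz constant $\prec1$ for $\Delta$. It is therefore $\prec\delta$. The last two terms are residual test-function averages and give (6).

The sum in (33) has Lipschitz constant $\prec|I|^{1/2}$ for $\Delta$. Conditionally on the endpoint weights, it fluctuates by $O_\prec(\sqrt{|I|/P})$. By (19), (24) and (31), complete groups contribute the stated conditional mean up to $O_\prec(\varepsilon|I|)$. The two partial groups contribute $O_\prec(\min(|I|,1/P))$. ∎

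## E From the frozen network to the trained network

We now complete the proof of Theoretical Result 1. Stars denote quantities in the trained network.

### E.1 The frozen fields nearly solve the training equations

Form gradients from the frozen fields and the limiting outputs, and apply the actual optimizer. Call the resulting arrays $\mathcal U^k,\bar{\mathcal U}^k,\mathcal E^k$.

For SGD and Adam these arrays use exactly $\theta$. For Muon they use empirical Gram matrices. By Lemma 8 applied to one block, and by Lemma 2(a), these differ from their values in $\theta(\tau)$ by $O_\prec(\varepsilon+\sqrt{L/P})$. This is $O_\prec(\varepsilon_*)$, because $L/P=c/N_\sharp$.

Lemma 8 holds uniformly when the test function has a parameter $x$ or $y$ in a ball of radius $\lambda^C$. To see this, use a net of mesh $(NK)^{-2}$ and the derivative bounds from Lemma 1. Consequently,

$$
\max_a\big|\langle\mathcal U_a^k,x^k(\tau_a)\rangle-m_\sharp^k(\tau_a,y_a)\big|\prec\varepsilon_*. \tag{34}
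$$

For a union $I$ of consecutive blocks, define the residual defect

$$
E_i(I)=\frac1K\sum_{\tau_a\in I}\bar{\mathcal U}^k_{ai}\,y_a^k-\int_Im_\flat^k(s,x_i(s))\,ds .
$$

We claim that

$$
E_i(I)\prec\varepsilon_*|I|^{1/2}. \tag{35}
$$

Replacing the empirical parameter by $\theta(\tau_a)$ costs $O_\prec(\varepsilon_*|I|)$. Let $S(I,x)$ be the resulting defect with the path $x_i$ replaced by a constant $x$. By (33),

$$
|S(I,x)|+|\nabla_xS(I,x)|\prec\varepsilon|I|^{1/2}.
$$

We apply the classical dyadic argument for Young integrals. Bisect $I$ recursively, and on each piece hold $x_i$ at its value on the first block. By Lemma 5, splitting a piece $I'$ changes the sum by $O_\prec(\varepsilon|I'|^{1/2}|I'|^{1/2})$. Each of the $O(\lambda)$ levels therefore costs $O_\prec(\varepsilon|I|)$. The final level is exact, because $x_i$ is constant on blocks. This proves (35).

Use the bisection of $[0,1]$ to decompose the path $\tau\mapsto E(I_k^L(\tau))$. It is a sum of $O(\lambda)$ step functions. At each level, the step function equals $E(I')$ on the downstream sibling of $I'$. By (35), its squared heights sum to $O_\prec(\varepsilon_*^2)$. By (15), the lift of $\beta E(I_k^L(\cdot))$ therefore has $L^2$ norm $\prec\varepsilon_*$.

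### E.2 Induction over passes

We show that

$$
|z^{*k}-z^k|_K+|y^{*k}-y^k|_K+\sup_\tau|x^{*k}(\tau)-x^k(\tau)|_N\prec\varepsilon_*, \tag{36}
$$

and that $f^{*k}-f_\infty^k\prec\varepsilon_*$ for backward $k$. Suppose this holds for all earlier passes.

By Lemma 8, the earlier fields of both networks have norms bounded by constants, and so do the earlier outputs. The gradients are bilinear in these fields. By Lemma 1, the arrays $\mathcal U^{*k},\bar{\mathcal U}^{*k},\mathcal E^{*k}$ have bounded root-mean-square entries. They differ from $\mathcal U^k,\bar{\mathcal U}^k,\mathcal E^k$ by $O_\prec(\varepsilon_*)$ in the same norm.

Subtracting (16) from (9) gives

$$
x^{*k}(\tau)-x^k(\tau)=\frac\beta K\sum_{\tau_a\in I_k^L(\tau)}\big(\sqrt N\bar W_a^k+\bar{\mathcal U}_a^{*k}\big)(y_a^{*k}-y_a^k)+\beta e(\tau). \tag{37}
$$

The path $e$ is the sum of $E(I_k^L(\tau))$, a constant of norm $\prec\varepsilon_*$, and a path of total variation $\prec\varepsilon_*$. Hence $\sup|e|_N$ and the $L^2$ norm of the lift of $\beta e$ are $\prec\varepsilon_*$.

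Reading (37) with the trained weights and using (34) yields

$$
z^{*k}-z^k=\mathcal T(y^{*k}-y^k)+O_\prec(\varepsilon_*)\quad\text{in }|\cdot|_K,
$$

where $\mathcal T$ is the matrix of Lemma 4 for the starred arrays.

We also have $y^{*k}-y^k=D(z^{*k}-z^k)+O_\prec(\varepsilon_*)$, with $D$ diagonal and bounded by $\|\phi'\|_\infty$. The remainder vanishes in a forward pass. In a backward pass it is $(\phi'(z^{*k'})-\phi'(z^{k'}))z^k$, which is controlled by the induction hypothesis and $|z^k|_\infty\prec1$. Lemma 4 and (15) now give (36).

It remains to compare outputs, where we must not lose a factor $1/\beta$. We have $f^{*k}=\langle x^{*k'}(1),x^{*k}(1)\rangle/(\gamma\beta)$, together with

$$
|x^{*k}(1)-x^k(1)|_N\prec\beta\varepsilon_*,\qquad |x^k(1)-\omega^k|_N\prec\beta .
$$

The difference between $f^{*k}$ and the left side of (32) is therefore

$$
\frac{\langle x^{*k'}(1)-x^{k'}(1),\omega^k\rangle}{\gamma\beta}+O_\prec(\varepsilon_*)
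=\frac1\gamma\big\langle y^{*k'}-y^{k'},\,N^{-1/2}V\omega^k\big\rangle+O_\prec(\varepsilon_*),
$$

where we used (37). Lemma 3 and (36) bound this by $O_\prec(\varepsilon_*)$, which closes the induction.

Finally, $\psi_\flat$ and $\psi_\sharp$ have gradients of at most linear growth. Cauchy–Schwarz and (36) transfer their averages from Lemma 8 to the trained network. Rounding $I$ to whole blocks in the frozen network costs $O_\prec(1/L)$. Together with Lemma 2(a), this proves Theoretical Result 1. ∎

## F The one-step checkpoint

We prove Theoretical Result 3, following the order of the calculation in Zhou & Bordelon. Passes $1,2,3$ are the initial forward pass, the initial backward pass and the second forward pass. Pass superscripts appear in parentheses here. Note that $r_j=c^{-2}\sum_{a,b}(\Sigma^\downarrow_{ab})^j$.

At initialization the responses and drifts vanish, by uniqueness, and the output is zero. Since $\Gamma_{11}=r_1\Phi_{11}$ and $\Gamma_{22}=r_1\Phi_{22}$,

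$$
\Phi_{11}(\tau)=e^{\kappa_0\tau},\qquad \mathbb E[x^{(2)}(s)x^{(2)}(\tau)]=e^{\kappa_0(1-\max(s,\tau))}.
$$

The updates are $\mathcal U^{(3)}=\eta y^{(2)}x^{(1)}$ and $\bar{\mathcal U}^{(3)}=\eta y^{(1)}x^{(2)}$. With $A=A_{32}$, equation (3) reads

$$
z_a^{(3)}=u^{(3)}+\kappa A\,\frac1c\sum_bu_b^{(2)}+\eta\Phi_{31}u_a^{(2)} .
$$

Forward and backward sources are independent. Thus $\Gamma_{31}=r_1\Phi_{31}$ and $\Phi_{31}=e^{\kappa_0\tau}$. The last term above is the direct local update, and its second moment is $\eta^2e^{\kappa_0(1+\tau)}$.

Next, $B_{32}=\kappa_0A+\eta e^{\kappa_0\tau}$ and $m_\flat^{(3)}=\eta e^{\kappa_0\tau}x^{(2)}$. Equations (4)–(5) give

$$
d^{(3)}(\tau)=\int_0^\tau A'(s)\,x^{(2)}(s)\,ds,\qquad A'=\kappa_0A+2\eta e^{\kappa_0\tau},\qquad A=2\eta\tau e^{\kappa_0\tau}.
$$

By (6), the output is $A(1)/\gamma$.

Finally,

$$
\Gamma_{33}=r_1\Phi_{33}+\Phi_{22}\big(\kappa_0^2A^2+2r_1\kappa_0A\eta e^{\kappa_0\tau}+r_2\eta^2e^{2\kappa_0\tau}\big).
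$$

Since $v^{(3)}$ and $d^{(3)}$ are independent, $\Phi_{33}'=\kappa\Gamma_{33}+2\beta^2AA'e^{\kappa_0(1-\tau)}$. Substitution gives

$$
\Phi_{33}'=\kappa_0\Phi_{33}+\eta^2e^{\kappa_0(1+\tau)}\Big[\frac{r_2}{r_1}\kappa_0+4\kappa_0^2\tau+\frac{4\kappa_0^3}{r_1}\tau^2+8\beta^2\tau(1+\kappa_0\tau)\Big].
$$

Integrating from $\Phi_{33}(0)=1$ gives (8). The case $c=\infty$ follows from the continuity proved in Appendix B. ∎
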